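# Calibrating the integrated coverage of confidence bands for conditional average treatment effects generalized from nested randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence bands for a conditional average treatment effect (CATE) generalized from a nested trial usually cover a smoothed curve, or require undersmoothing or bias correction. We construct a band around an arbitrary estimator that contains the true CATE for a stated share of trial-eligible individuals. It uses $2n$ held-out observations to estimate the distribution of the estimator's error, bias included. We assume bounded outcomes and nuisance estimates, strict positivity, and $d$ effect modifiers with a density bounded above and below. The analyst supplies a lower bound $s_0\ge d/2$ on the mean-square smoothness of the CATE and an upper bound $\rho\le n^{-1/4}$ on the product of the nuisance errors. We compare the band with that of an oracle who knows the CATE and works at a slightly higher coverage level. If the unknown smoothness is $s\in[s_0,2s_0]$, the excess width is at most of order

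$$
(n\log n)^{-\frac{s}{2s+d}}+\rho+\left\{\frac{\rho+n^{-1/2}}{\sqrt{n\log(e+n\rho^2)}}\right\}^{\frac{2s_0}{4s_0+d}} .
$$

For coverage levels of at least 90%, this order is minimax optimal, logarithms included. The first term is smaller than the minimax error of estimation. When the other two are also smaller, the excess is negligible to first order. The last term shows that nuisance errors too small to affect the estimation rate can still widen every honest band by a power of $n$.

## 1 Introduction

Treatment decisions are made for all patients who meet the eligibility criteria of a trial, whereas the trial observes only those who enroll. When the trial is nested in a cohort of eligible individuals, the cohort's covariates can be used to correct for selective participation (Dahabreh et al., 2019). Wen, Dahabreh and Chiu (2026) use this design to estimate the target population CATE as a function of a few effect modifiers. They form pseudo-outcomes from a conditional influence function (Chernozhukov et al., 2024) and smooth them by local linear regression.

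Their intervals are for a smoothed CATE, and they leave inference for the true curve to future work. Their simulations assess *integrated coverage*, the coverage of the true curve averaged over values of the modifier. For a binary outcome it lies between 91% and 93% in all six settings, against a nominal 95%. Such a shortfall need not disappear in large samples. If the curvature and the standard error are constant, the bandwidth that minimizes mean squared error makes the bias half the standard error, and coverage tends to 92.1% (cf. Armstrong and Kolesár, 2020).

The usual remedies are undersmoothing (Semenova and Chernozhukov, 2021) and bias correction (Calonico et al., 2018), both of which widen the intervals. Intervals that are honest at a given point cannot adapt to smoothness (Low, 1997). Integrated coverage, which goes back to Wahba (1983) and Nychka (1988), allows more. In ordinary regression, Cai et al. (2014) obtain widths of the right order for $s\in[s_0,2s_0]$ and show that this range cannot be enlarged. Hall and Horowitz (2013) and Armstrong et al. (2022) obtain conservative intervals from the bootstrap and from low moments of the bias, respectively. Robins and van der Vaart (2006) and Lee and Barber (2021) build confidence sets around an arbitrary estimator from an estimate of its squared error. Some restriction on the curve is unavoidable (Barber, 2020).

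Recent work on the CATE gives global estimation rates (Liu and Neykov, 2026) and inference for its sublevel-set probabilities (Munch and Gerds, 2026). Conformal intervals are also available (Lei and Candès, 2021; Rodriguez et al., 2026), but these concern individual effects and do not shrink with the sample size.

Two questions remain. The first is whether an honest band must be wider, even by a constant factor, than one chosen with knowledge of the true curve. The second is how accurate the nuisance estimates must be.

In this article we answer both by finding the minimax excess width over that oracle, under the conditions listed in the abstract. Theorem 1 gives a band that attains it, and Theorem 2 gives the matching lower bound. To our knowledge, the oracle comparison is new even for regression without nuisance functions. Under the conditions of Corollary 2, a vanishing fraction of the cohort suffices to recalibrate local linear intervals to asymptotically exact coverage of the true curve.

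Several ideas are borrowed. Logarithmic gains and moment-matching priors are familiar from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2020). Jin (2008) uses Fourier methods for the distribution of normal means, and the product in Lemma 1 appears in McLeish (1974). We hide nuisance errors as in Robins et al. (2009), Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). The mechanism behind the third term is that of tolerant goodness-of-fit testing (Canonne et al., 2022; Kania et al., 2025). We show that mean-square nuisance error imposes it on confidence bands.

## 2 Notation and setup

Each cohort member contributes $O=(X,S,SA,SY)$. Here $X$ denotes baseline covariates, $S$ trial participation, $A\in\{0,1\}$ assigned treatment and $Y$ the outcome. The effect modifiers $V\in[0,1]^d$ are components of $X$ and have distribution $F$ in the cohort. Define

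$$
\gamma(a,X)=E(Y\mid A=a,X,S=1),\qquad
\alpha=\frac{S(2A-1)}{p(S=1\mid X)\,p(A\mid X,S=1)} .
$$

Under consistency, and exchangeability and positivity for both treatment and participation, the target population CATE $E(Y^1-Y^0\mid V=v)$ equals

$$
\theta(v)=E\{\gamma(1,X)-\gamma(0,X)\mid V=v\}
$$

(Wen et al., 2026, Section 3). All our results concern this functional.

Four measurable functions are fitted on training data by any method and are treated as fixed:

- an estimate $\hat\alpha$, with $|\hat\alpha|\le B$ and $\hat\alpha=0$ when $S=0$;
- an estimate $\hat\gamma$, with $|\hat\gamma|\le1$;
- an estimate $\hat\theta$ of the CATE;
- a shape function $\hat\sigma\ge1$, such as a standard error divided by its minimum.

We hold out $2n$ independent observations $O_1,\dots,O_n$ and $O_1',\dots,O_n'$. The two halves have empirical measures $\mathbb P_n$ and $\mathbb P_n'$.

The pseudo-outcome is

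$$
\xi=\hat\alpha\{Y-\hat\gamma(A,X)\}+\hat\gamma(1,X)-\hat\gamma(0,X).
$$

Write $m(v)=E(\xi\mid V=v)$, $b=m-\theta$ and $\|u\|^2=E(Su^2)$. Because $E\{\alpha\,u(A,X)\mid X\}=u(1,X)-u(0,X)$,

$$
b(V)=-E\{(\hat\alpha-\alpha)(\hat\gamma-\gamma)\mid V\},\qquad
\int|b|\,dF\le\|\hat\alpha-\alpha\|\,\|\hat\gamma-\gamma\|. \tag{1}
$$

## 3 Integrated coverage for conditional average treatment effects

Fix $s_0\ge d/2$, $L>0$ and $B\ge6$. For dyadic $h\in\{1,\frac12,\frac14,\dots\}$, divide $[0,1]^d$ into cubes of side $h$. Let $\mathcal S_h$ be the functions that are polynomials of degree at most $\lceil2s_0\rceil$ on each cube.

**Assumption 1 (Regularity conditions).**

I. $V$ has a density with values in $[1/B,B]$.

II. $|Y|\le1$ and $|\alpha|\le B$.

III. For every dyadic $h$, $\theta$ is within $Lh^s$ of $\mathcal S_h$ in $L_2([0,1]^d)$.

IV. $\|\hat\alpha-\alpha\|\,\|\hat\gamma-\gamma\|\le\rho$.

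For $s\in[s_0,2s_0]$, let $\mathcal P(s,\rho)$ be the set of laws that satisfy Assumption 1. These sets decrease as $s$ increases. Condition III holds on Hölder and Sobolev balls of order $s$ with radius proportional to $L$. No smoothness is required of the covariate density or the nuisance functions.

A band is a data-dependent family of intervals $\mathcal C(v)$. It is *honest at level $1-\tau$* if

$$
E_P\big[F\{v:\theta(v)\in\mathcal C(v)\}\big]\ge1-\tau\qquad\text{for all }P\in\mathcal P(s_0,\rho).
$$

Equivalently, the interval reported for a randomly chosen trial-eligible individual contains the CATE at that individual's value of $V$ with probability at least $1-\tau$.

Among the bands $\hat\theta\pm w\hat\sigma$, an oracle who knew $P$ would choose

$$
w_P(\tau)=\min\big\{w\ge0: F(|\theta-\hat\theta|>w\hat\sigma)\le\tau\big\}.
$$

## 4 Characteristic function of the estimation error

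The oracle width is a quantile of the error across individuals. It can therefore be recovered from the distribution of the error, without locating the error at any particular $v$. Plugging in a second estimate of $\theta$ would add that estimate's noise to the distribution. The next lemma removes the noise without a model for its law or its variance. Its proof is in Appendix A.

**Lemma 1.** *Let $R_1,\dots,R_n$ be independent, with $|R_j|\le M$ and means $\mu_j$. For $u\in\mathbb R^n$ put $\mathcal Z(u)=\prod_j(1+\mathrm i u_jR_j)$. If $M^2|u|^2\le\Lambda$ and $M^2|u'|^2\le\Lambda$, then*

$$
\Big|E\mathcal Z(u)-e^{\mathrm i\sum_ju_j\mu_j}\Big|\le e^{\Lambda}\sum_ju_j^2\mu_j^2,\qquad
\big|\operatorname{Cov}\{\mathcal Z(u),\mathcal Z(u')\}\big|\le M^2e^{\Lambda}\sum_j|u_ju_j'| .
$$

To make the means $\mu_j$ small, we subtract a pilot fit. Let $g$ be the least squares regression of the primed pseudo-outcomes on $\mathcal S_h$, for the largest dyadic $h$ with $h^d\le n^{-1/2}$, truncated at $\pm(2B+2)$. For weight functions $a=(a_1,\dots,a_n)$ and an offset function $f$, define

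$$
\hat\chi(t;a,f)=\frac1n\sum_{l=1}^n
e^{\mathrm it\{\sum_ja_j(V_l')g(V_j)-f(V_l')\}}
\prod_{j=1}^n\big[1+\mathrm it\,a_j(V_l')\{\xi_j-g(V_j)\}\big]. \tag{2}
$$

This estimates $\chi(t;a,f)$, the characteristic function under $\mathbb P_n'$ of the noiseless quantity $\sum_ja_j(v)m(V_j)-f(v)$.

We use the weights $q_h=(q_{hj})_j$ of least squares regression on $\mathcal S_h$ at the points $V_1,\dots,V_n$, and write

$$
\Pi_hu(v)=\sum_jq_{hj}(v)u(V_j).
$$

Any fit with a singular Gram matrix is set to zero.

## 5 Calibrated bands for the conditional average treatment effects

Put $\bar\rho=\rho+n^{-1/2}$, $\ell=\log(e+n\rho^2)$ and

$$
\omega=\Big(\frac{\bar\rho}{\sqrt{n\ell}}\Big)^{\frac{2s_0}{4s_0+d}},\qquad
\Delta_n(s)=(n\log n)^{-\frac{s}{2s+d}}+\rho+\omega,\qquad
\delta_h=(nh^d\log n)^{-1/2}.
$$

Let $h_0$ be the largest dyadic number with $h_0^{s_0}\le\omega$. The procedure uses a small constant $c_0$ and a large constant $K$, but not $s$. Set $\lambda=c_0(nh_0^d\ell)^{1/2}$, and let $\mathcal H$ be the set of dyadic $h>h_0$ with $\delta_h\ge K\omega$.

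1. **Choose a resolution.** For $h\in\mathcal H$, measure the detail that is lost between resolutions $h_0$ and $h$ by
$$
\hat T_h=\frac1{2\lambda}\int_{-\lambda}^{\lambda}\{1-\hat\chi(t;q_{h_0}-q_h,0)\}\,dt .
$$
Let $\hat h$ be the largest $h\in\mathcal H$ with $\hat T_h\le\lambda^2\delta_h^2$. If there is none, let $\hat h=h_0$.

2. **Estimate the error distribution.** For $h=\hat h$ and $w\ge0$, compute
$$
\hat G_h(w)=\frac1\pi\int\Big(1-\frac{|t|\delta_h}{c_0}\Big)_+\frac{\sin tw}{t}\;\hat\chi\big(t;q_h/\hat\sigma,\hat\theta/\hat\sigma\big)\,dt .
$$

3. **Report the band** $\hat\theta\pm\hat w\hat\sigma$, where, for a tolerance $\eta>0$,
$$
\hat w=\inf\big\{w\ge0:\hat G_{\hat h}(w)\ge1-\tau+\tfrac32\eta\big\}+K(\delta_{\hat h}+\omega+\rho).
$$

Both integrals are real, because changing the sign of $t$ conjugates (2).

### 5.1 Asymptotic properties

**Theorem 1.** *Let $s_0\ge d/2$, $0<\tau<1$ and $0<\eta\le\tau/4$. There are constants $c_0,K,C,n_0$, depending only on $(d,s_0,L,B,\eta)$, with the following property. For all $n\ge n_0$, $0\le\rho\le n^{-1/4}$, fitted functions as in Section 2, $s\in[s_0,2s_0]$ and $P\in\mathcal P(s,\rho)$,*

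$$
P\big\{w_P(\tau-\eta)\ \le\ \hat w\ \le\ w_P(\tau-2\eta)+C\Delta_n(s)\big\}\ \ge\ 1-\eta .
$$

*In particular, the band is honest at level $1-\tau$.*

The proof is in Appendix B. The oracle width enters with coefficient one, and $\hat\theta$ need not be smooth, linear in the data or consistent.

The next theorem shows that no term of $\Delta_n(s)$ can be improved in the worst case. It applies to all bands, whatever their center and shape.

**Theorem 2.** *Let $s_0\ge d/2$, $0<\tau\le0.1$ and $X=(V,W)$ with $W\in[0,1]$. Take $\hat\alpha=4S(2A-1)$, $\hat\gamma=0$, $\hat\theta=0$ and $\hat\sigma=1$. There are $c>0$ and $n_0$, depending only on $(d,s_0,L,\tau)$, such that the following holds for $n\ge n_0$, $0\le\rho\le n^{-1/4}$ and $s\in[s_0,2s_0]$. For every band based on the $2n$ observations that is honest at level $1-\tau$, some $P\in\mathcal P(s,\rho)$ has $w_P(\tau/2)=0$ and*

$$
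P\Big[F\{v:\operatorname{length}\mathcal C(v)\ge c\,\Delta_n(s)\}\ge\tfrac12\Big]\ge\tfrac12 .
$$

*If $\Delta_n(s)$ is replaced by $\rho+\omega$, then $P$ can be chosen with $\theta\equiv0$.*

The proof is in Appendix C. The dependence of $\omega$ on $\rho$ has a simple source. To report a narrow band, one must rule out small, rapid oscillations of $\theta$ that affect most individuals. Condition IV controls only the $L_1$ norm of $b$, so $b$ may consist of rare spikes. These spikes barely affect the integrated error of estimation, but the data cannot distinguish them from the oscillations.

## 6 Implications for nuisance estimation and local linear regression

Suppose that $\rho=n^{-r}$ with $r\ge1/4$. Regressing the pseudo-outcomes on $\mathcal S_h$, with $h\asymp n^{-1/(2s+d)}$, gives integrated absolute error $O_P(n^{-s/(2s+d)}+\rho)$ by (1) and (5) below. For estimation, therefore, $r\ge s/(2s+d)$ is enough. Inference is governed by the exponent

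$$
\kappa=\frac{s}{2s+d}\cdot\frac{4s_0+d}{2s_0}-\frac12 ,
$$

which equals $s/(2s+d)$ at $s=s_0$, exceeds it for $s>s_0$, and equals $1/2$ at $s=2s_0$.

**Corollary 1.** *Let $d/2\le s_0<s<2s_0$. If $r\ge\kappa$, then $\Delta_n(s)=o(n^{-s/(2s+d)})$. If $1/4\le r<\kappa$, then the lower bound of Theorem 2 exceeds $n^{-s/(2s+d)}$ by a positive power of $n$, at a law with $\theta\equiv0$.*

Because of the logarithm in $\Delta_n(s)$, the held-out sample can be a vanishing fraction of the cohort.

**Corollary 2.** *Let a fixed law satisfy conditions I–III with $d/2\le s_0\le s<2s_0$. From a cohort of size $N$, hold out $2n$ individuals, where $n=\lfloor N/\sqrt{\log N}\rfloor$, and fit the functions of Section 2 on the rest. Put $\varepsilon_N=N^{-s/(2s+d)}$. Suppose that:*

*(a) condition IV holds with probability tending to one, for $\rho=n^{-r}$ with $r>\kappa$;*

*(b) at almost every pair of points, the values of $(\hat\theta-\theta)/(\varepsilon_N\hat\sigma)$ converge jointly to independent nondegenerate normal variables, with arbitrary means.*

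*If $\eta\to0$ slowly enough, then*

$$
F\big(|\theta-\hat\theta|\le\hat w\hat\sigma\big)\overset{p}{\to}1-\tau,\qquad \hat w/w_P(\tau)\overset{p}{\to}1 .
$$

Both corollaries are proved in Appendix D.

The setting of Wen et al. (2026) has $d=1$ and $s=2$. There, (b) is the usual limiting behavior of local linear regression with a bandwidth proportional to $N^{-1/5}$. For $s_0\in(1,2]$,

$$
\kappa=\frac3{10}+\frac1{5s_0}\in\Big[\frac25,\frac12\Big).
$$

Their pointwise theory requires a nuisance product of $o_p(N^{-3/5})$ at this bandwidth, which implies (a). At the endpoint $s_0=1$, honesty is demanded over a class that includes Lipschitz curves. In that case $\Delta_n(2)=O(n^{-2/5})$ if and only if $\rho=O(n^{-1/2})$.

## 7 Discussion

Under Assumption 1, and with sufficiently accurate nuisance estimates, the distribution of an estimator's error over the target population can be learned more precisely than the CATE itself. This is why integrated coverage of the true curve needs neither undersmoothing nor bias correction. Taking $\hat\theta\equiv-2$ and $\hat\sigma\equiv1$ in Theorem 1 also gives confidence bounds for quantiles of $\theta(V)$ among trial-eligible individuals.

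The guarantee concerns a share of the population and gives no assurance at a prespecified value of $V$. The analyst must supply $s_0$, $L$, $B$ and $\rho$. We have not treated $s_0<d/2$. The lower bound for the first term of $\Delta_n(s)$ uses mean-square smoothness, and we do not claim it for Hölder balls. Finally, the constants have not been optimized and the gain over the estimation rate is only logarithmic. We report no simulations, and performance at the size of a typical trial remains to be studied.

## Appendix A. Proof of Lemma 1

We use the telescoping bound

$$
\Big|\prod_jx_j-\prod_jy_j\Big|\le\sum_j|x_j-y_j|\,\prod_l\max(1,|x_l|,|y_l|).
$$

Since $E\mathcal Z(u)=\prod_j(1+\mathrm iu_j\mu_j)$, the first claim follows from $|1+\mathrm ix-e^{\mathrm ix}|\le x^2/2$ and $|1+\mathrm ix|\le e^{x^2/2}$.

For the second claim, take

$$
x_j=E\{(1+\mathrm iu_jR_j)(1-\mathrm iu_j'R_j)\},\qquad y_j=(1+\mathrm iu_j\mu_j)(1-\mathrm iu_j'\mu_j).
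$$

Then $x_j-y_j=u_ju_j'\operatorname{Var}(R_j)$, and both $|x_j|$ and $|y_j|$ are at most $\exp\{M^2(u_j^2+u_j'^2)/2\}$. ∎

## Appendix B. Proof of Theorem 1

Throughout, $n$ is large and $K\ge1$. Until the last step, constants $C$ may depend on $(d,s_0,L,B,\eta)$ and $c_0$, but not on $K$.

Put $\epsilon=d/\{4(4s_0+d)\}\le1/12$. Since $(1+x)^2\ge\log(e+x^2)$ for $x\ge0$, we have $\omega\ge n^{-2s_0/(4s_0+d)}$. Also $\bar\rho\le1$ and $\ell\le\log n$. The definitions therefore give, for every $h\in\mathcal H\cup\{h_0\}$,

$$
2^{-d}n^{-2/3}\le h^d\le n^{-4\epsilon},\qquad \lambda\delta_h\le c_0,\qquad
2^{-d/2}\bar\rho\le(nh_0^d\ell)^{1/2}\omega^2\le\bar\rho . \tag{3}
$$

In particular, $\bar\rho\le C\lambda\omega^2$. Let $h_s$ be the largest dyadic $h$ with $\delta_h\ge K\max(\omega,h^s)$.

**Step 1: the design and the pilot fit.** Consider all cubes with $nh^d\ge n^{1/4}$. In a rescaled orthonormal polynomial basis, the Gram matrix of a cube divided by $nh^d$ has an expectation with eigenvalues in $[1/B,B]$. Apply Bernstein's inequality to its entries and take a union bound. With probability $1-o(1)$, in both halves of the sample, all these matrices have eigenvalues at least $1/(2B)$ and each cube contains at most $2Bnh^d$ points.

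On this event, $|q_{hj}(v)|\le C/(nh^d)$, and $q_{hj}(v)=0$ unless $v$ and $V_j$ share a cube. Hence

$$
\max_j|q_{hj}(v)|\le\frac{C}{nh^d},\qquad\sum_j|q_{hj}(v)|\le C,\qquad
\mathbb P_n'|q_{hj}|+\int|q_{hj}|\,dF\le\frac Cn . \tag{4}
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb P_n'|\Pi_hu|^p+\int|\Pi_hu|^p\,dF\le C\,\mathbb P_n|u|^p\quad(p=1,2),\qquad
\sum_jq_{hj}(v)^2\le\frac C{nh^d}. \tag{5}
$$

The same bounds hold with the two halves interchanged. Because $\Pi_h$ reproduces $\mathcal S_h$, condition III and (5) show that the mean square of $\Pi_h\theta-\theta$, under $\mathbb P_n'$ or $F$, has expectation at most $Ch^{2s}$ on this event.

Let $\Pi'$ be the pilot smoother, and let $e'$ be its fit to the centered variables $\xi_j'-m(V_j')$. Since $m$ and $g$ are bounded by $2B+2$,

$$
(m-g)^2\le C\{(\theta-\Pi'\theta)^2+e'^2+|b|+|\Pi'b|\}.
$$

The pilot bandwidth satisfies $h^{2s}\le h^d\le n^{-1/2}$ and $1/(nh^d)\le Cn^{-1/2}$. By (1) and (5), on the design event for the primed half, $\int(m-g)^2dF$ has expectation at most $C\bar\rho$.

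Let $\mathcal G$ be generated by the primed observations and $V_1,\dots,V_n$. Markov's inequality gives an event $\mathcal E\in\mathcal G$, of probability at least $1-\eta/3$, on which (4) and (5) hold and

$$
\mathbb P_n|b|\le C\rho,\qquad\mathbb P_n(m-g)^2\le C\bar\rho,\qquad
\mathbb P_n'(\Pi_h\theta-\theta)^2\le Ch^{2s}\ \text{ for }h\in\{h_0,\max(h_0,h_s)\}. \tag{6}
$$

We work on $\mathcal E$ from now on.

**Step 2: the characteristic functions.** Let $a$ be $\mathcal G$-measurable weights that satisfy (4) at resolution $h$, with the constants doubled. This covers $q_h/\hat\sigma$ at resolution $h$, and $q_{h_0}-q_{h'}$ at resolution $h_0$ for any $h'>h_0$.

Apply Lemma 1 conditionally on $\mathcal G$, with $R_j=\xi_j-g(V_j)$ and $u_j=ta_j(V_l')$. We may take $\Lambda=C_0t^2/(nh^d)$, where $C_0$ depends only on $(d,s_0,B)$. The conditional bias of (2) is at most

$$
e^\Lambda t^2\sum_j(m-g)^2(V_j)\,\mathbb P_n'a_j^2\le Ce^\Lambda\frac{t^2\bar\rho}{nh^d},
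$$

and its conditional variance is at most $Ce^\Lambda t^2\sum_j(\mathbb P_n'|a_j|)^2\le Ce^\Lambda t^2/n$. Thus

$$
E\big(|\hat\chi-\chi|^2\mid\mathcal G\big)^{1/2}\le Ce^{C_0t^2/(nh^d)}\Big(\frac{|t|}{\sqrt n}+\frac{t^2\bar\rho}{nh^d}\Big). \tag{7}
$$

Fix $c_0$ so that $C_0c_0^2\le\epsilon$ and $11c_0^2\le\eta/8$.

**Step 3: the chosen resolution.** Put $D_h=\Pi_{h_0}m-\Pi_hm$ and $\phi(x)=1-(\sin x)/x$, and note that

$$
\tfrac17\min(x^2,1)\le\phi(x)\le2\min(x^2,1). \tag{8}
$$

Replacing $\hat\chi$ by $\chi$ in $\hat T_h$ gives $T_h=\mathbb P_n'\phi(\lambda D_h)$. By (7) and Minkowski's inequality, the conditional $L_2$ norm of $\hat T_h-T_h$ is at most

$$
C\lambda e^{\epsilon\ell}\Big\{n^{-1/2}+\Big(\frac{\ell}{nh_0^d}\Big)^{1/2}\bar\rho\Big\}\le C\lambda\bar\rho\le C\lambda^2\omega^2 .
$$

Here we used $e^{\ell/2}n^{-1/2}\le2\bar\rho$, $e^{\epsilon\ell}\le n^{1/12}$ and (3).

The values $\delta_h$, $h\in\mathcal H$, form a geometric sequence bounded below by $K\omega$. By Chebyshev's inequality,

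$$
|\hat T_h-T_h|\le\tfrac12\lambda^2\delta_h^2\quad\text{for all }h\in\mathcal H, \tag{9}
$$

except with conditional probability at most $C\sum_h(\omega/\delta_h)^4\le C/K^4$. This is at most $\eta/3$ for large $K$.

Under (9), $T_{\hat h}\le\frac32\lambda^2\delta_{\hat h}^2$. This also holds when $\hat h=h_0$, since $D_{h_0}=0$. By (8) and $\lambda\delta_{\hat h}\le c_0$,

$$
\mathbb P_n'\big(|D_{\hat h}|>\delta_{\hat h}/c_0\big)\le11c_0^2\le\eta/8. \tag{10}
$$

**Step 4: the distribution function.** Let $U$ have density $(1-\cos x)/(\pi x^2)$. Its characteristic function is $(1-|t|)_+$, and $\Pr(|U|>x)\le2/x$. Put

$$
e_h=(\Pi_hm-\hat\theta)/\hat\sigma,\qquad e_*=(\theta-\hat\theta)/\hat\sigma,\qquad H(w)=F(|e_*|\le w).
$$

By Fourier inversion, replacing $\hat\chi$ by $\chi$ in $\hat G_h$ gives

$$
G_h(w)=\Pr\{|e_h(V^*)+\delta_hU/c_0|\le w\},
$$

where $V^*\sim\mathbb P_n'$ is independent of $U$ and the data are held fixed. Since $|\sin tw|\le1$, (7) yields

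$$
E\Big(\sup_w|\hat G_h(w)-G_h(w)|\ \Big|\ \mathcal G\Big)\le Cn^{\epsilon}\{(h^d\log n)^{1/2}+\bar\rho\log n\}.
$$

By (3) and $\bar\rho\le2n^{-1/4}$, the sum of these bounds over the $O(\log n)$ resolutions tends to zero. Apply also the Dvoretzky–Kiefer–Wolfowitz inequality to $|e_*(V_l')|$. Outside a further event of probability at most $\eta/3$,

$$
\sup_w|\hat G_{\hat h}(w)-G_{\hat h}(w)|\le\eta/8,\qquad
\sup_w|\mathbb P_n'(|e_*|\le w)-H(w)|\le\eta/8. \tag{11}
$$

Thus $\mathcal E$, (9) and (11) hold together with probability at least $1-\eta$.

**Step 5: comparison with the oracle.** Since $\hat\sigma\ge1$,

$$
|e_*-e_{\hat h}|\le|\theta-\Pi_{h_0}\theta|+|\Pi_{h_0}b|+|D_{\hat h}| .
$$

Let $\hat M=K(\delta_{\hat h}+\omega+\rho)$. By (5), (6), (10) and $h_0^s\le\omega$, for large $K$,

$$
\Pr\big\{|e_*(V^*)-e_{\hat h}(V^*)|+\delta_{\hat h}|U|/c_0>\hat M\big\}
\le\frac C{K^2}+\frac CK+\frac\eta8+\frac2{Kc_0-1}\le\frac\eta4 .
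$$

Together with (11), this gives

$$
H(w-\hat M)-\eta/2\le\hat G_{\hat h}(w)\le H(w+\hat M)+\eta/2\qquad\text{for all }w\ge0.
$$

The left inequality, at $w=w_P(\tau-2\eta)+\hat M$, shows that $\hat w\le w_P(\tau-2\eta)+2\hat M$. Because $\hat G_{\hat h}$ is continuous, the infimum that defines $\hat w$ is attained. The right inequality then gives $H(\hat w)\ge1-\tau+\eta$, that is, $\hat w\ge w_P(\tau-\eta)$.

**Step 6: the size of the margin.** We claim that $\hat h\ge h_s$. This is immediate if $h_s\le h_0$. Otherwise $h_s\in\mathcal H$. By (8), $\phi(x+y)\le4x^2+4|y|$. Split $D_{h_s}$ according to $m=\theta+b$ and use (5) and (6):

$$
T_{h_s}\le C\lambda^2h_s^{2s}+C\lambda\rho\le C\lambda^2(h_s^{2s}+\omega^2)\le C\lambda^2\delta_{h_s}^2/K^2 .
$$

For large $K$, (9) now gives $\hat T_{h_s}\le\lambda^2\delta_{h_s}^2$, which proves the claim. Fix such a $K$.

For large $n$ we have $h_s<1$, so $2h_s$ violates the inequality that defines $h_s$. Therefore

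$$
\delta_{\hat h}\le\delta_{h_s}\le2^{d/2}K\max\{\omega,(n\log n)^{-s/(2s+d)}\},
$$

and $2\hat M\le C\Delta_n(s)$. Finally, taking $s=s_0$, the expected share of the population not covered is at most $(\tau-\eta)+\eta=\tau$. ∎

## Appendix C. Proof of Theorem 2

Let $X$ be uniform on $[0,1]^{d+1}$, let treatment be assigned by a fair coin, and let $Y\in\{-1,1\}$. Every law below is compatible with the causal conditions: draw the potential outcomes independently of $(S,A)$ given $X$.

### C.1 Hiding the nuisance error

Take functions $\theta$ and $m$ bounded by $1/32$, and put $b=m-\theta$ and $u=|b|^{1/2}\le1/4$. Divide $[0,1]$ into $n^3$ equal intervals. On each interval let $\zeta$ equal $+1$ on one half and $-1$ on the other, with the orientations chosen by independent fair coins. Set

$$
p(S=1\mid X)=\tfrac12\{1+u(V)\zeta(W)\},\qquad
\gamma(a,X)=(a-\tfrac12)\{\theta(V)+\operatorname{sign}(b(V))\,u(V)\zeta(W)\}.
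$$

For every $\zeta$, the target population CATE is $\theta$. Moreover $|\alpha|\le6$, $|\hat\alpha-\alpha|\le6u$ and $|\hat\gamma-\gamma|\le(|\theta|+u)/2$. Hence

$$
\|\hat\alpha-\alpha\|\,\|\hat\gamma-\gamma\|\le3\big(\|b\|_1+\|\theta\|_\infty\|b\|_1^{1/2}\big). \tag{12}
$$

Averaging over $\zeta$ gives a law $Q_m$ for one observation, with

$$
Q_m(S=0\mid X)=\tfrac12,\qquad Q_m(S=1,A=a,Y=y\mid X)=\tfrac18\{1+(a-\tfrac12)\,y\,m(V)\}.
$$

If the $2n$ values of $W$ lie in different intervals, their signs $\zeta(W)$ are independent. So the mixture over $\zeta$ of the laws of the sample is within $2/n$ of $Q_m^{2n}$ in total variation. Up to this error, the mixture depends on $(\theta,m)$ only through $m$.

### C.2 Priors with matching moments

**Lemma 2.** *For every integer $J\ge1$ and $0<z\le1/20$, there are symmetric, finitely supported probability measures $\nu_0,\nu_1$ on $[-J,J]$ whose moments agree up to order $2J$. Within $(-\frac14,\frac14)$, $\nu_0$ charges only $0$ and $\nu_1$ charges only $\pm z$. Moreover,*

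$$
\int_{|x|\ge1/4}(1+x^2)\,d(\nu_0+\nu_1)\le30z^2 .
$$

*Proof.* Put $x_j=j-\frac12$, and take the nodes $0,z^2,\frac1{16},x_1^2,\dots,x_J^2$. The divided-difference weights $p(y)=\prod_{y'\ne y}(y-y')^{-1}$ annihilate polynomials of degree at most $J+1$. The weights $p(0)$ and $p(z^2)$ have opposite signs. For $y\ne0$,

$$
|p(y)/p(0)|=\prod_{y'\ne0,y}|1-y/y'|^{-1}.
$$

When $y\ge1/16$, the factor for $y'=z^2$ is at most $25z^2/(24y)$. When $y=x_j^2$, the factor for $y'=1/16$ is at most $1/(12x_j^2)$. The identity $\cos\pi x=\prod_{l\ge1}(1-x^2/x_l^2)$ and its derivative at $x_j$ give

$$
\prod_{l\le J}\Big(1-\frac1{16x_l^2}\Big)\ge\cos\frac\pi4,\qquad
\prod_{l\le J,\ l\ne j}\Big|1-\frac{x_j^2}{x_l^2}\Big|\ge\frac{\pi x_j}2,
$$

because the omitted factors lie in $(0,1)$. Therefore

$$
|p(1/16)/p(0)|\le24z^2,\qquad |p(x_j^2)/p(0)|\le z^2/(12x_j^5).
$$

The positive and negative parts of $p/p(0)$ have equal mass, which is at least one. Normalize them, and send each node $y$ to $\pm\sqrt y$ with equal probabilities. This gives $\nu_0$ and $\nu_1$. The last claim follows from $24\cdot\frac{17}{16}+\frac1{12}\sum_j(x_j^{-5}+x_j^{-3})<30$. ∎

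Fix a smooth $\psi$ with values in $[0,1]$, supported inside the unit cube and equal to one on a set of volume at least $0.99$. Let $\psi_1,\dots,\psi_k$ be its rescaled copies on the $k=h^{-d}$ cubes of side $h$. There is $c_1>0$ such that, for every $s'\in[s_0,2s_0]$,

$$
k^{-1}\sum_jy_j^2\le c_1h^{2s'}\quad\Longrightarrow\quad\sum_jy_j\psi_j\ \text{ satisfies condition III with exponent }s'. \tag{13}
$$

Indeed, at a resolution $h'\ge h$ we approximate by zero. At $h'<h$, Taylor's theorem bounds the squared error by $C(h'/h)^{2s'}k^{-1}\sum_jy_j^2$.

Now let $m=\sum_jy_j\psi_j$, with the $y_j$ drawn independently from a law $\pi_0$ or from a law $\pi_1$, where $\pi_0\{0\}\ge1/2$. The total variation distance between the two resulting mixtures of $Q_m^{2n}$ satisfies

$$
\mathrm{TV}^2\le k\sum_{r\ge1}\frac{(nh^d)^r}{r!}\Big\{\int y^r\,d(\pi_1-\pi_0)\Big\}^2. \tag{14}
$$

To see this, condition on all values of $(X,S,SA)$, whose law does not depend on $m$. The cubes are then independent. Let $\mathcal L_y$ be the likelihood ratio in cube $j$ of coefficient $y$ against coefficient zero. Since $\int\mathcal L_y\,d\pi_0\ge1/2$, the conditional $\chi^2$ divergence in that cube is at most

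$$
2\iint E_0(\mathcal L_y\mathcal L_{y'})\,d(\pi_1-\pi_0)(y)\,d(\pi_1-\pi_0)(y').
$$

The average of $E_0(\mathcal L_y\mathcal L_{y'})$ over the conditioning variables is $(1+yy'\int\psi_j^2/8)^{2n}$. Expand this power and bound each Kullback–Leibler divergence by the $\chi^2$ divergence. Summing over cubes and applying Pinsker's inequality gives (14).

In particular, let $\pi_0,\pi_1$ be the laws of Lemma 2 scaled by $\beta=(9nh^dJ)^{-1/2}$. Their moments of order $r>2J$ differ by at most $31z^2(\beta J)^r$. Hence

$$
\mathrm{TV}^2\le31^2kz^4\sum_{r>2J}\frac{(J/9)^r}{r!}\le31^2kz^4e^{-3J}. \tag{15}
$$

### C.3 From testing to width

Suppose that two priors on laws and a number $w>0$ have the following properties.

- (i) With probability at least $0.99$ under the first prior, $P\in\mathcal P(s,\rho)$ and $F(\theta\ne0)\le\tau/10$.
- (ii) With probability at least $0.99$ under the second, $P\in\mathcal P(s_0,\rho)$ and $F(|\theta|<w)\le0.01$.
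- (iii) The two mixture laws of the sample are within $0.01$ in total variation.

Condition the priors on the events in (i) and (ii). The distance between the mixtures is then at most $0.03$. For an honest band, put

$$
N_0=F\{v:0\notin\mathcal C(v)\},\qquad N_1=F\{v:\mathcal C(v)\subset(-w,w)\}.
$$

Honesty gives $EN_0\le0.11$ under the first mixture and $EN_1\le0.11$ under the second. Thus $E(N_0+N_1)\le1/4$ under the first mixture, and so also under some law $P$ that satisfies (i).

For this law $w_P(\tau/2)=0$, and $N_0+N_1\le1/2$ with probability at least $1/2$. Outside the sets measured by $N_0$ and $N_1$, the interval $\mathcal C(v)$ has length at least $w$. It therefore suffices to construct such priors with $w$ of the order of the largest term of $\Delta_n(s)$.

### C.4 The constructions

In each case we specify $(\theta,m)$ and generate $P$ as in C.1. Both functions tend to zero uniformly, so the bound $1/32$ holds for large $n$.

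**The first term.** Take $J=\lceil\log n\rceil$, and fix $z$ with $30z^2=\tau/2000$. Let $h$ be the smallest dyadic number with $\beta^2\le c_1h^{2s}/200$. Then $\beta\asymp(n\log n)^{-s/(2s+d)}$ and $\beta J\to0$. Draw $m$ from the scaled priors, and set $\theta=m$ and $w=z\beta$.

Here $b=0$, so condition IV holds. Under either prior $Ey_j^2\le31z^2\beta^2\le\beta^2$, so (13) applies with probability at least $0.995$. Under the first prior, the expectation of $F(\theta\ne0)$ is at most $30z^2$, and Markov's inequality completes (i). Under the second, all $|y_j|\ge w$, which gives (ii). Since $k\le n$, the bound (15) tends to zero, which gives (iii).

**The term $\rho$.** Take $m=0$ under both priors, with $\theta\equiv0$ under the first and $\theta\equiv w=\rho/6$ under the second. Condition IV follows from (12), and (iii) follows from C.1.

**The term $\omega$, when $\rho\le n^{-1/2}$.** This is the classical construction for nonparametric testing (Ingster and Suslina, 2003). Take $h=h_0$, $w=c\omega$ and $\theta=m$. Let $\pi_0$ be the point mass at zero, and let $\pi_1$ be uniform on $\{\pm w\}$. For small $c$, properties (i) and (ii) follow from (13). Since $nh_0^dw^2\to0$, (14) and (3) give

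$$
\mathrm{TV}^2\le k\{\cosh(nh_0^dw^2)-1\}\le n^2h_0^dw^4\le c^4n\bar\rho^2/\ell\le4c^4 .
$$

So (iii) also holds for small $c$.

**The term $\omega$, when $\rho>n^{-1/2}$.** We may assume $\rho\le\omega$, since otherwise the second construction suffices. Take $h=h_0$ and $J=\lceil\ell\rceil$. By (3), $\beta\asymp\omega^2/\rho$ and $\beta J\to0$. Put $w=c\omega$ and $z=w/\beta$. With $C$ independent of $c$,

$$
z\le Cc,\qquad w^2\le z^2\beta\le Cc^2\rho .
$$

Thus Lemma 2 applies for small $c$. Draw $m$ from the scaled priors. Set $\theta\equiv0$ under the first, and

$$
\theta=w\sum_j\operatorname{sign}(y_j)\psi_j
$$

under the second. For small $c$, the latter satisfies condition III with exponent $s_0$, by (13).

Under both priors, $|b|\le\sum_j|y_j|\,1(|y_j|\ge\beta/4)\,\psi_j$. Lemma 2 gives $E\|b\|_1\le15z^2\beta\le Cc^2\rho$. By Markov's inequality and (12), condition IV holds with probability at least $0.99$ when $c$ is small. This proves (i) and (ii).

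Finally,

$$
kz^4=9nJ(z^2\beta)^2\le Cc^4Jn\rho^2\le Cc^4Je^{J}.
$$

Hence (15) is at most $Cc^4$, and (iii) holds for small $c$.

In the last three constructions, the first prior has $\theta\equiv0$. This proves the final statement of the theorem. ∎

## Appendix D. Proofs of the corollaries

*Corollary 1.* If $r\ge1/2$, then $\omega\asymp n^{-2s_0/(4s_0+d)}$, which is $o(n^{-s/(2s+d)})$ because $s<2s_0$. If $r<1/2$, then

$$
\omega\asymp\big(n^{-r-1/2}/\sqrt{\log n}\big)^{2s_0/(4s_0+d)},
$$

and the power of $n$ equals $-s/(2s+d)$ exactly at $r=\kappa$. Both claims follow, since $s/(2s+d)<\kappa<1/2$. ∎

*Corollary 2.* We have $n\log n\asymp N\sqrt{\log N}$, and $\rho+\omega$ is smaller than $\varepsilon_N$ by a power of $N$. Hence $\Delta_n(s)=o(\varepsilon_N)$. Let $\eta\to0$ so slowly that $n\ge n_0$ and $C\Delta_n(s)=o(\varepsilon_N)$ in Theorem 1. Apply that theorem conditionally on the training data. With probability tending to one,

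$$
w_P(\tau)\le\hat w\le w_P(\tau-2\eta)+o(\varepsilon_N).
$$

Put $H_N(x)=F(|\hat\theta-\theta|\le x\varepsilon_N\hat\sigma)$. Let $H_\infty(x)$ be the $F$-average of the probability that the normal limit in (b) lies in $[-x,x]$. By (b) and bounded convergence, $EH_N(x)\to H_\infty(x)$ and $EH_N(x)^2\to H_\infty(x)^2$.

The function $H_\infty$ is continuous and strictly increasing on $[0,\infty)$, with $H_\infty(0)=0$. So $H_N\to H_\infty$ uniformly in probability. After division by $\varepsilon_N$, both ends of the last display converge in probability to $H_\infty^{-1}(1-\tau)>0$. Both claims follow. ∎
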